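# A short proof of the oracle inequality for Laguerre density estimation in mixed Poisson models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the penalized Laguerre estimator of Comte and Genon-Catalot for the density of the random intensity of a mixed Poisson process. We prove its oracle inequality using only orthogonality, the bound $(a+b)^2\le 2a^2+2b^2$ and Hoeffding's inequality for a real sample mean. The constants $3$ and $4$ of the original theorem become $1$ and $5/2$. The result holds for every positive penalty constant and every finite collection of dimensions.

**Keywords.** Mixed Poisson process. Laguerre basis. Model selection. Oracle inequality.

**AMS Classification.** 62G07 - 62M09.

## 1. Introduction

Let $C_1,\dots,C_n$ be i.i.d. positive random variables whose unknown density $f$ satisfies
$$f\in\mathbb L^2((0,+\infty)).\tag{H}$$
Let $N_1,\dots,N_n$ be unit-rate Poisson processes, independent of each other and of the $C_j$. The problem is to recover $f$ from the counts $N_j(C_jT)$ observed at a fixed time $T$. Orthogonal series estimators for such mixtures were studied by Hengartner (1997) and by Roueff and Rydén (2005).

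Comte and Genon-Catalot (2013) estimate the projections $f_\ell$ of $f$ on a Laguerre basis by functions $\hat f_\ell$. They select an index $\hat\ell$ in a set $\mathcal M_n=\{0,\dots,L_n\}$, with $L_n$ close to $\log n/\log 16$, using the penalty $\mathrm{pen}(\ell)=\kappa\ell 2^{4\ell}/n$. Their main theorem (Theorem 2.1 there) states that, for $T=1$ and a suitable $\kappa>0$,
$$\mathbb E\|\hat f_{\hat\ell}-f\|^2\le\inf_{\ell\in\mathcal M_n}\big(3\|f-f_\ell\|^2+4\,\mathrm{pen}(\ell)\big)+\frac Cn.\tag{1}$$
A revised version, which includes a lower bound, appeared as Comte and Genon-Catalot (2015). Our numbering and comparisons refer to the 2013 text.

Their proof computes and inverts a triangular matrix, and bounds the variance by a Frobenius norm. It then reduces (1) to suprema of an empirical process over unit balls, which are controlled by Talagrand's inequality.

We work with one coefficient at a time. The $k$-th estimated coefficient is a sample mean of variables whose range has length at most $\sqrt2\,3^k$, by the binomial theorem. Its squared error is therefore of order at most $9^k/n$, while the penalty leaves room for a multiple of $16^k/n$. Since $9<16$, the expected excesses can simply be added up.

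The ingredients have precedents. Writing projection coefficients as sample means is the point of view of Roueff and Rydén (2005, Section 3). The closest analogue of our deterministic step, Lemma 5.1, is Lemma 2.1 of Comte and Johannes (2012). That lemma applies to more general estimators, but its constants $78$ and $7$ in front of the bias and the penalty would not give (1). Separating the cases where the selected index is too small or too large is customary in the method of Lepski (1990). For Gaussian inverse problems, penalties designed to dominate the accumulated noise are studied by Golubev (2004) and Cavalier and Golubev (2006). Our contribution is the coefficientwise bound, together with a comparison argument precise enough to give a strengthened form of (1).

Section 2 states the results for $T=1$, and Section 3 extends them to any fixed $T$. Section 4 contains some remarks. All proofs are in Section 5, and Hoeffding's inequality is recalled in Section 6.

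## 2. Estimation for $T=1$

### 2.1. Preliminaries

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2((0,+\infty))$. Put $X_j=N_j(C_j)$ and $\pi_i(c)=e^{-c}c^i/i!$, so that
$$\mathbb P(X_j=i)=\langle f,\pi_i\rangle,\qquad i\in\mathbb N=\{0,1,\dots\}.$$
The classical Laguerre functions
$$\varphi_k(c)=\sqrt2\,e^{-c}\sum_{i=0}^k\binom ki\frac{(-2c)^i}{i!},\qquad k\in\mathbb N,$$
are orthonormal (Abramowitz and Stegun (1964), Chapter 22). Their definition can be read as
$$\varphi_k=\sum_{i=0}^k g_k(i)\,\pi_i,\qquad\text{where}\quad g_k(i)=\sqrt2\binom ki(-2)^i\tag{2}$$
and $g_k(i)=0$ for $i>k$. We set $\theta_k=\langle f,\varphi_k\rangle$ and $f_\ell=\sum_{k=0}^\ell\theta_k\varphi_k$.

### 2.2. Projection estimators

Define
$$\hat f_\ell=\sum_{k=0}^\ell\hat\theta_k\varphi_k,\qquad\hat\theta_k=\frac1n\sum_{j=1}^n g_k(X_j).\tag{3}$$

This is the estimator of Comte and Genon-Catalot. Indeed, they obtain its coefficients by applying the inverse of $\Omega_\ell=(\langle\pi_i,\varphi_k\rangle)_{0\le i,k\le\ell}$ to the empirical frequencies of the values $0,\dots,\ell$. Taking the scalar product of (2) with $\varphi_0,\dots,\varphi_\ell$ shows that this inverse is $(g_k(i))_{0\le k,i\le\ell}$, which gives (3). The matrix plays no further role.

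The only probabilistic estimate we need is the following, where $x_+=\max(x,0)$.

**Proposition 2.1.** *For all $k\in\mathbb N$ and $t\ge0$,*
$$\mathbb E\big((\hat\theta_k-\theta_k)^2-t\big)_+\le\frac{2\cdot9^k}{n}\,e^{-nt/9^k}.$$

### 2.3. Model selection

Let $\mathcal M$ be a finite nonempty subset of $\mathbb N$, which may depend on $n$. With any measurable rule for ties, let
$$\hat\ell\in\arg\min_{\ell\in\mathcal M}\big\{-\|\hat f_\ell\|^2+\mathrm{pen}(\ell)\big\}.\tag{4}$$

**Theorem 2.1.** *Assume (H). Let $\kappa>0$ and $\mathrm{pen}(\ell)=\kappa\ell2^{4\ell}/n$. For every $n\ge1$, the estimator given by (3) and (4) satisfies*
$$\mathbb E\|\hat f_{\hat\ell}-f\|^2\le\min_{\ell\in\mathcal M}\Big(\|f-f_\ell\|^2+\frac52\,\mathrm{pen}(\ell)\Big)+\frac{C(\kappa)}n,\tag{5}$$
*where*
$$C(\kappa)=4+4\sum_{k\ge1}9^k\exp\Big(-\frac\kappa4\Big(\frac{16}9\Big)^k\Big)<+\infty.$$

Taking $\mathcal M=\mathcal M_n$ gives (1), with a constant $C$ that depends on neither $f$ nor $n$. The original proof asks for $\kappa\ge8$, and in that range $C(\kappa)\le C(8)\approx5.65$.

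The same argument allows lighter penalties.

**Corollary 2.1.** *Assume (H). Let $\kappa>0$, $b>9$ and $\mathrm{pen}(\ell)=\kappa b^\ell/n$. Then (5) holds with $C(\kappa)$ replaced by a finite constant depending only on $\kappa$ and $b$.*

The case $b=16$ shows that the factor $\ell$ can be dropped from the original penalty. Comte and Genon-Catalot point to this factor as a possible small loss in the rate.

## 3. Estimation for general fixed $T$

The counts $N_j(C_jT)$ follow the model of Section 2 with mixing density $f_T=T^{-1}f(\cdot/T)$. Let $\hat f_{T,\ell}$ and $\hat\ell$ be computed from these counts by (3) and (4), and put $\hat f^{(T)}_\ell(c)=T\hat f_{T,\ell}(Tc)$. Let $f_\ell^{(T)}$ be the orthogonal projection of $f$ on the span of $\varphi_0(T\cdot),\dots,\varphi_\ell(T\cdot)$. The next statement contains Theorem 3.1 of Comte and Genon-Catalot (2013).

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, for every $T>0$,*
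$$\mathbb E\|\hat f^{(T)}_{\hat\ell}-f\|^2\le\min_{\ell\in\mathcal M}\Big(\|f-f^{(T)}_\ell\|^2+\frac52\,T\,\mathrm{pen}(\ell)\Big)+\frac{C(\kappa)\,T}n.$$

## 4. Concluding remarks

The errors $\hat\theta_k-\theta_k$ are dependent, but the proof uses only their marginal distributions. It also needs no upper bound on the dimensions, because the series defining $C(\kappa)$ converges.

In particular, Theorem 2.1 covers the procedure simulated by Comte and Genon-Catalot (2013, Section 5), where $\kappa=0.001$ and $\ell$ ranges up to $2\lfloor\log n\rfloor-1$. For so small a $\kappa$, however, $C(\kappa)$ is too large to be of numerical use.

Section 4 of their paper studies different estimators, designed for large $T$. Their variances grow polynomially, and we make no claim about them.

## 5. Proofs

Throughout, $\xi_k=\hat\theta_k-\theta_k$.

### 5.1. Proof of Proposition 2.1

By (2), $\mathbb E g_k(X_1)=\sum_i g_k(i)\langle f,\pi_i\rangle=\theta_k$. For distinct $x,y\in\mathbb N$,
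$$|g_k(x)-g_k(y)|\le\sum_{i=0}^k|g_k(i)|=\sqrt2\sum_{i=0}^k\binom ki2^i=\sqrt2\,3^k.$$
Hoeffding's inequality (Lemma 6.1) thus gives $\mathbb P(\xi_k^2>u)\le2e^{-nu/9^k}$ for $u\ge0$. Since $\mathbb E(\xi_k^2-t)_+=\int_t^\infty\mathbb P(\xi_k^2>u)\,du$, the result follows. $\square$

### 5.2. Proof of Theorem 2.1

Set
$$B_\ell=\|f-f_\ell\|^2=\|f\|^2-\sum_{k=0}^\ell\theta_k^2,\qquad V_\ell=\sum_{k=0}^\ell\xi_k^2.$$
By orthonormality, $\|\hat f_\ell-f\|^2=B_\ell+V_\ell$ and $\|\hat f_\ell\|^2=\sum_{k=0}^\ell\hat\theta_k^2$. We use a deterministic lemma, proved just below.

**Lemma 5.1.** *Let $\hat\ell$ satisfy (4) for a nonnegative penalty. Suppose that $V_\ell\le\frac14\mathrm{pen}(\ell)+R$ for all $\ell\in\mathcal M$. Then, for all $m\in\mathcal M$,*
$$B_{\hat\ell}+V_{\hat\ell}\le B_m+\tfrac52\,\mathrm{pen}(m)+2R.$$

Take $t_0=0$ and $t_k=\kappa16^k/(4n)$ for $k\ge1$. Since $\sum_{k=1}^\ell16^k\le\ell\,16^\ell$,
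$$\sum_{k=0}^\ell t_k\le\tfrac14\,\mathrm{pen}(\ell)\qquad\text{for all }\ell\in\mathbb N.\tag{6}$$
The hypothesis of the lemma therefore holds, for every sample, with
$$R=\sum_{k=0}^{\max\mathcal M}(\xi_k^2-t_k)_+.$$
By Proposition 2.1,
$$2\,\mathbb ER\le\frac4n\sum_{k\ge0}9^ke^{-nt_k/9^k}.\tag{7}$$
The right-hand side equals $C(\kappa)/n$. It is finite by the root test, since $(16/9)^k/k\to\infty$. Taking expectations in the lemma and minimizing over $m$ gives (5). $\square$

**Proof of Lemma 5.1.** We compare the values of the criterion (4) at $\hat\ell$ and at $m$.

*Case $\hat\ell\le m$.* The comparison gives $\sum_{\hat\ell<k\le m}\hat\theta_k^2\le\mathrm{pen}(m)$. Summing $\theta_k^2\le2\hat\theta_k^2+2\xi_k^2$ over these indices, we get
$$B_{\hat\ell}-B_m\le2\,\mathrm{pen}(m)+2(V_m-V_{\hat\ell}).$$
Hence
$$B_{\hat\ell}+V_{\hat\ell}\le B_m+2\,\mathrm{pen}(m)+2V_m\le B_m+\tfrac52\,\mathrm{pen}(m)+2R.$$

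*Case $\hat\ell>m$.* The comparison gives $\sum_{m<k\le\hat\ell}\hat\theta_k^2\ge\mathrm{pen}(\hat\ell)-\mathrm{pen}(m)$. Summing $\theta_k^2\ge\frac12\hat\theta_k^2-\xi_k^2$ over these indices, we get
$$B_m-B_{\hat\ell}\ge\tfrac12\big(\mathrm{pen}(\hat\ell)-\mathrm{pen}(m)\big)-V_{\hat\ell}.$$
Hence
$$B_{\hat\ell}+V_{\hat\ell}\le B_m+\tfrac12\,\mathrm{pen}(m)+2V_{\hat\ell}-\tfrac12\,\mathrm{pen}(\hat\ell)\le B_m+\tfrac12\,\mathrm{pen}(m)+2R.\qquad\square$$

### 5.3. Proof of Corollary 2.1

Repeat the proof of Theorem 2.1 with $t_k=\kappa b^k/(8n)$ for all $k\ge0$. Inequality (6) holds because $\sum_{k=0}^\ell b^k\le2b^\ell$. The series in (7) becomes $\sum_{k\ge0}9^k\exp(-\kappa(b/9)^k/8)$, which converges because $b>9$. $\square$

### 5.4. Proof of Theorem 3.1

The linear map $D:h\mapsto Th(T\cdot)$ multiplies scalar products by $T$. It sends $f_T$ to $f$ and $\hat f_{T,\ell}$ to $\hat f_\ell^{(T)}$. It therefore also sends the projection of $f_T$ on the span of $\varphi_0,\dots,\varphi_\ell$ to $f^{(T)}_\ell$. Apply Theorem 2.1 to $f_T$, which satisfies (H), and multiply both sides by $T$. $\square$

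## 6. Appendix

The following is the two-sided form of Theorem 2 of Hoeffding (1963), for identically distributed variables.

**Lemma 6.1** (Hoeffding's inequality). *Let $Y_1,\dots,Y_n$ be i.i.d. real random variables with values in an interval of length $d>0$. For all $s\ge0$,*
$$\mathbb P\Big(\Big|\frac1n\sum_{j=1}^nY_j-\mathbb EY_1\Big|>s\Big)\le2e^{-2ns^2/d^2}.$$
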